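\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,round,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ja}{\underline a}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{\Large\bf Misperception as a substitute for patience: near-optimal rewards without convergence in deterministic reinforcement learning dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that discounts the future can earn more in the long run when it misperceives its environment. In the deterministic, infinite-batch learning dynamics of Barfuss and Mann, gains of about one percent have been found numerically in a harvesting task. Here we ask how large the gain can be when observations come from a fixed sensor with a finite memory of past states and actions. We treat ergodic environments with one agent, or with several agents whose rewards are additively separable. Above an explicit threshold on the discount factor, which depends only on the immediate rewards, a suitable sensor makes the learners follow any prescribed policy, including the average-reward optimum, to any accuracy at all late times. This holds for small learning rates and high intensities of choice, from all initial policies outside a set of arbitrarily small volume. The threshold is exact for one agent with two actions of which one is strictly dominated. In our construction learning never converges, and in general this cannot be avoided. We exhibit a two-state resource in which, at high intensity of choice, every fixed point under every sensor earns almost nothing, while an oscillating learner earns almost the optimum. For this resource and discount factors up to one half, we determine the number of observations that a slow learner needs up to an additive constant. The same gap between fixed points and oscillations occurs for cooperation in a social dilemma.
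\end{abstract}

\section{Introduction}

Short-sighted agents make poor stewards. An agent that puts little weight on the future will overharvest a resource or free-ride on its partners even when it knows the consequences exactly. Accurate information does not change its mind. Inaccurate information sometimes does, which raises the question of how much foresight can be replaced by misperception.

Barfuss and Mann \cite{BM} made this question tractable by extending the deterministic limit of temporal-difference learning \cite{BDK} to agents that mistake their observations for states. In a harvesting task they found coarse representations that beat the accurate one by about one percent, although accuracy carried no cost, unlike in earlier evolutionary models \cite{Mark}. They asked what happens in larger environments and how advantageous representations can be found. They also showed that observational noise can create a cooperative fixed point in a social dilemma, and that it can trap a single learner in a limit cycle with the worst possible reward. Both benefits were measured at convergence.

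Two other lines of work bear on the question. Information design asks which behavior a sender can induce in a receiver who responds optimally \cite{KG}, also in Markov environments \cite{Gan,Iyer}. Learners that respond to accumulated rewards can be led further than such a receiver by an opponent who changes strategy over time \cite{Braverman,Deng}, and Lin and Chen \cite{LinChen} give an instance of this in persuasion. From these works we take the idea of building up a preference and then spending it.

Second, it is known that learning cycles can pay more than equilibria. Kleinberg et al.\ \cite{KLPT} showed this for a specific multiplayer game. The closest result for coarse perception is due to Satpathy \cite{Satpathy}, who studies a related form of $Q$-learning. In a three-state example the learner approaches a cycle that earns more than the unique equilibrium of the same representation, though strictly less than the best policy which that representation permits. These results compare one cycle with the equilibria of one model. They leave open what can be achieved in an arbitrary environment, and whether a better representation could achieve the same without cycling.

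In this work we address both points for the dynamics of Ref.~\cite{BM}. We allow observations to be generated by a \emph{sensor}, a fixed device with finite memory that changes neither rewards nor environmental transitions. In every ergodic environment with separable rewards, and above an explicit discount threshold, some sensor makes slow, nearly greedy learners follow any prescribed policy (Theorem~\ref{thm:main}). The whole gap to the average-reward optimum can therefore be closed, however slowly the environment mixes. The threshold is exact for one agent choosing between a dominant and a dominated action (Theorem~\ref{thm:trap}). Fixed points, in contrast, obey an inequality that no sensor can circumvent (Theorem~\ref{thm:fixed}).

We apply these results to three environments. In a fragile resource, a high long-run reward is possible only if learning fails to converge, and the number of observations required is inversely proportional to the discount factor (Theorem~\ref{thm:resource}). In the harvesting task of Ref.~\cite{BM}, a sensor with 27 observations approaches the optimum at every capacity from six upward. In a public goods game, an arbitrarily rare windfall can be enough to sustain almost full cooperation where no fixed point does.

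\section{Background}

\subsection{Games and sensors}

\paragraph{Definition.}
There are $N\ge1$ agents with $M\ge2$ actions each, a finite state set $\mathcal S$ and transition probabilities $T(s,\ja,s')$, where $\ja$ is the joint action. Throughout, the game is \emph{ergodic}: every deterministic assignment of joint actions to states yields an irreducible chain. We also assume that expected immediate rewards are \emph{separable},
\[
R^i(s,\ja)=r^i(s,a^i)+\xi^i(\ja^{-i}),\qquad \min\xi^i=0 .
\]
For one agent this is no restriction. For several agents it covers linear public goods and any interaction through the transitions.

Ergodicity bounds the expected time to reach a given state, however the actions are chosen. To see this, start with the set containing that state. Repeatedly add any state from which every joint action enters the current set with positive probability. If this stopped short of $\mathcal S$, the remaining states would be closed under some deterministic policy. Hence the given state is reached within $|\mathcal S|$ steps with a probability bounded away from zero.

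\paragraph{Sensors.}
A sensor has a memory $w$ with finitely many values. After each step the memory is redrawn from a fixed distribution that depends on $(w,s,\ja,s')$. The observation of each agent is a function of $(s,w)$. Thus the pairs $(s,w)$ are the states of an ordinary partially observable stochastic game, in which $w$ affects neither the rewards nor the motion of $s$. State aggregations need no memory. Finite histories and observational noise are obtained by storing them in $w$.

Agent $i$ takes action $a$ at observation $o$ with probability $X^i(o,a)>0$. We require that these fully mixed policies give $(s,w)$ a unique stationary distribution, and we discard observations of probability zero. We write $\mu_X$ for the stationary distribution of $(s,\ja)$ and $\rho^i$ for the average reward under it. A \emph{target} $\pi$ assigns a distribution over joint actions to each state $s$. By ergodicity it has a unique stationary state-action distribution $\mu_\pi$.

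\paragraph{Reward scales.}
For a distribution $b$ on $\mathcal S$ let $r^i(b,a)=\sum_s b(s)r^i(s,a)$, and put
\begin{equation}\label{eq:scales}
m^i=\min_b\max_a r^i(b,a),\qquad
D^i=\max_{s,a}r^i(s,a)-m^i,\qquad
c^i(a)=\min_b\max_{a'}\,[r^i(b,a')-r^i(b,a)] .
\end{equation}
The \emph{contrast} $D^i$ is the difference between the best and the worst news that the agent can receive about the present state. It is positive unless one action attains the maximum of $r^i$ in every state. The number $c^i(a)\ge0$ is the margin by which $a$ is dominated in immediate reward. We omit the agent index where it is clear.

\subsection{Deterministic learning dynamics}

Under the stationary distribution of $X$, let $\bar R(o,a)$ be an agent's mean reward and $\bar T(o,a,o')$ the distribution of its next observation, given its current observation and action. For a discount factor $\gamma\in(0,1)$ define
\begin{align*}
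\bar Q(o,a)&=(1-\gamma)\bar R(o,a)+\gamma\sum_{o'}\bar T(o,a,o')\bar V(o'), &
\bar V(o)&=\sum_aX(o,a)\bar Q(o,a),\\
G(o,a)&=(1-\gamma)\bar R(o,a)+\gamma\sum_{o'}\bar T(o,a,o')U(o'), &
U(o)&=\max_a\bar Q(o,a).
\end{align*}
With learning rate $\alpha\in(0,1)$ and intensity of choice $\beta>0$, the update is $X_{t+1}(o,a)\propto X_t(o,a)^{1-\alpha}e^{\alpha\beta G_t(o,a)}$. These are exactly the dynamics of Ref.~\cite{BM} for the game with states $(s,w)$.\footnote{When noise is not stored in the state, Ref.~\cite{BM} computes $\bar V$ with the agent's own policy averaged over the noise. The two conventions agree whenever observations are functions of the state, as they are here and in the harvesting experiments of Ref.~\cite{BM}.}

It is convenient to work with \emph{preferences} and \emph{advantages},
\[
y(o;a,a')=\frac1\beta\ln\frac{X(o,a)}{X(o,a')},\qquad A(o;a,a')=G(o,a)-G(o,a'),
\]
for which the update reads
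\begin{equation}\label{eq:update}
y_{t+1}=(1-\alpha)y_t+\alpha A_t .
\end{equation}
Because $\ln X(o,a)\le0$ and entropy is at most $\ln M$, every policy satisfies
\begin{equation}\label{eq:entropy}
\sum_{a'}X(o,a')\,y(o;a,a')\le\frac{\ln M}{\beta}.
\end{equation}

Given its observation, an agent draws its action independently of everything else. Hence $A(o;a,a')$ is an average over the stationary distribution of $(s,w)$ given $o$. The quantity averaged is the change in the expectation of $(1-\gamma)R+\gamma U(o')$ when $a$ replaces $a'$ at $(s,w)$. Since $U$ lies between $\min R^i$ and $\max R^i$, each such change, and so each advantage, has absolute value at most
\begin{equation}\label{eq:lambda}
\lambda=\max_i\Big\{(1-\gamma)\max_{s,a,a'}[r^i(s,a)-r^i(s,a')]+\gamma(\max R^i-\min R^i)\Big\}.
\end{equation}
In particular, preferences stay bounded, and the limit of a convergent trajectory is a fully mixed fixed point. By a fixed point we always mean a fully mixed one.

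\section{Derivation}

We first state the main result and prove it in Secs.~\ref{sec:sensor}--\ref{sec:behavior}. We then derive two limits that apply to all sensors.

\begin{theorem}\label{thm:main}
Consider an ergodic game with separable rewards and a target $\pi$. Suppose that
\begin{equation}\label{eq:condition}
(1-\gamma)\,c^i(a)<\gamma D^i
\end{equation}
for every agent $i$ and every action $a$ that $\pi$ assigns to it with positive probability. Then there are $Q\in\mathbb N$ and $\alpha_0>0$ with the following property. For every $\varepsilon>0$ and every sufficiently large $\beta$, there are a sensor with at most $Q$ observations per agent and a set $\mathcal K$ of joint policies such that:
\begin{enumerate}
\item[(i)] $\mathcal K$ fills at least a fraction $1-\varepsilon$ of the volume of policy space. It contains every joint policy that ignores the observations and gives each action probability at least $\varepsilon$.
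\item[(ii)] If $\alpha\le\alpha_0$ and $X_0\in\mathcal K$, then $\|\mu_{X_t}-\mu_\pi\|_1\le\varepsilon$ for all large $t$, while $X_t$ does not converge.
\end{enumerate}
One may take $Q=KM_\pi+2J+3$. Here $M_\pi$ is the largest number of actions that $\pi$ assigns to one agent, and $J,K$ are any positive integers with
\begin{equation}\label{eq:kappa}
\kappa:=\min_{i,a}\big[\gamma(1-\gamma^J)D^i-(1-\gamma)c^i(a)\big]>0,\qquad (K-1)\kappa>\lambda ,
\end{equation}
where the minimum is over the assigned actions.
\end{theorem}

The idea resembles crop rotation. The sensor has $K$ interchangeable sets of \emph{cues}, each of which tells the agents what the target prescribes. While a set is in use, the agents experience the real temptations of the game and their preference for obeying it may decay. Meanwhile the other sets are shown rarely, and on those occasions obedience is followed by observations that usually announce high rewards. This restores the preference for obeying them.

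The sensor cannot rotate the sets by counting learning steps, because its memory is stationary within each batch. We therefore place a clock in the policy of agent 1, which the sensor reads by watching that agent's actions. The idea of programming a learner with prescribed dynamics appears, for matrix games, in Ref.~\cite{AFP}.

\subsection{Sensor}\label{sec:sensor}

Each agent has a blank observation $\varnothing$, good and bad \emph{omens} $g^\pm_1,\dots,g^\pm_J$, and a cue $(k,a)$ for each $k\in\{1,\dots,K\}$ and each action $a$ assigned to it. Agent 1 also has two \emph{dials} $d_1,d_2$. We set $g^\pm_{J+1}=\varnothing$.

Fix a state $s_0$, and let $z=(1-\gamma)[r^1(s_0,1)-r^1(s_0,2)]$ and $\Gamma=\gamma(1-\gamma)D^1$. Condition \eqref{eq:condition} gives $\Gamma>0$. The clock is the complex number $u$ defined by
\begin{equation}\label{eq:u}
y^1(d_1;1,2)+\iu\,y^1(d_2;1,2)=(1+\iu)z+\tfrac12\Gamma(1+u),
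\end{equation}
and its \emph{phase} is $\theta=\arg u$. Divide the circle into $K$ equal arcs $I_1,\dots,I_K$.

To \emph{plant} an observation $o$ at a distribution $b$, the sensor draws a state from $b$, shows blanks until the environment is in that state, and shows $o$ in that step. It then shows a \emph{tail}, one observation per step, whatever the states. The tail from $g_j^\pm$ is the sequence $g_j^\pm,g_{j+1}^\pm,\dots,g_{J+1}^\pm$. For each agent, let $b^+$ be concentrated on a state where $r$ attains its maximum. Let $b^-$ and $b_a$ attain the minima that define $m$ and $c(a)$.

The sensor has parameters $L,n\in\mathbb N$ and $\varphi\in(0,\pi/2)$. It runs in rounds of four stages. An agent sees the blank whenever nothing else is specified.
\begin{enumerate}
\item \emph{Reading.} Show each dial for $n$ steps. Compute an estimate $\tilde\theta$ of the phase from Eq.~\eqref{eq:u}, replacing each action probability by one plus the count of that action. (Set $\arg0=0$.) Define $f_1,f_2\in[-1,1]$ by $f_1+\iu f_2=\frac12(1+e^{\iu(\tilde\theta+\varphi)})$.
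\item \emph{Lessons.} Plant each dial $d_l$ at $s_0$, $Ln$ times. Each time draw a sign $\varsigma$ with mean $f_l$, and show the tail from $g_J^{\varsigma}$ after action 1 and from $g_J^{-\varsigma}$ after any other action. Then, for one agent at a time, plant each cue $(k,a)$ at $b_a$, $Ln$ times. Show the tail from $g_1^+$ after action $a$ and from $g_1^-$ otherwise.
\item \emph{Omens.} For one agent at a time, plant each $g_j^\pm$ at $b^\pm$, $L^{j+1}n$ times, with the tail from $g_{j+1}^\pm$.
\item \emph{Work.} Let $k$ satisfy $\tilde\theta\in I_k$. For $n^2$ steps, draw $\ja$ from $\pi$ at the current state and show the cue $(k,a^i)$ to each agent $i$.
\end{enumerate}
The sensor then waits for $s_0$, erases its memory and begins the next round.

All counters are bounded, so the memory is finite. Every observation occurs in every round, and the start of a round is a regeneration point of the chain $(s,w)$. The stationary distribution is therefore unique and proportional to the expected number of visits per round. Since expected waiting times are bounded, a round has $O(n)$ steps outside the work stage in expectation, uniformly in the policy.

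\subsection{Clock}\label{sec:clock}

The lessons at the dials are designed to produce the following recursion.

\begin{lemma}\label{lem:clock}
Let $\varphi\in(0,\pi/2)$, $\omega=\tan\varphi$ and $\delta\in(0,1)$. There is $\zeta>0$ such that, for $\alpha\le\zeta$ and $u_t\neq0$, a step of the form
\begin{equation}\label{eq:clock}
u_{t+1}=(1-\alpha)u_t+\alpha\big(e^{\iu(\theta_t+\varphi)}+E_t\big),\qquad |E_t|\le\zeta,
\end{equation}
satisfies $|u_{t+1}|\ge\min\{|u_t|,\frac12\cos\varphi\}$. If all steps have this form, then for all large $t$ the phase advances in each step by an amount between $(1-\delta)\alpha\omega$ and $(1+\delta)\alpha\omega$.
\end{lemma}

\begin{proof}
Take $\zeta\le\frac14\cos\varphi$ and write $e^{-\iu\theta_t}u_{t+1}=x+\iu x'$, so that
\[
x=(1-\alpha)|u_t|+\alpha(\cos\varphi+E'),\qquad x'=\alpha(\sin\varphi+E''),\qquad |E'|,|E''|\le\zeta .
\]
The inequality $|u_{t+1}|\ge x$ gives the first claim, and also $\liminf|u_t|\ge\cos\varphi-\zeta$. For large $t$ we thus have $x\ge\frac12\cos\varphi$, and
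\[
|u_{t+1}|\le x+\frac{x'^2}{2x}\le(1-\alpha)|u_t|+\alpha\Big(\cos\varphi+\zeta+\frac{4\alpha}{\cos\varphi}\Big).
\]
So eventually $|u_t|=\cos\varphi+O(\zeta)$, and the advance is $\arctan(x'/x)=\alpha(\omega+O(\zeta))$. The implied constants depend only on $\varphi$, so a small $\zeta$ suffices.
\end{proof}

\paragraph{Parameters.}
We fix the constants in the following order. Let
\[
\sigma=\frac{(K-1)\kappa-\lambda}{K},\qquad \omega=\tan\varphi=\frac{16\pi\lambda}{\sigma},
\]
and note that $0<\sigma\le\kappa\le\lambda$. Choose $\delta$ so small that
\begin{equation}\label{eq:F}
F:=\delta+\frac{1+\delta}{1-\delta}\Big(\frac1K+\delta\Big)<1,\qquad (1-F)(\kappa-11\delta)-F\lambda\ge\tfrac34\sigma .
\end{equation}
This is possible because the left side of the last inequality tends to $\sigma$ as $\delta\to0$. Take $\zeta$ from Lemma~\ref{lem:clock}. Choose $\alpha_0\le\min\{\zeta,1/\omega\}$ so small that, for all $\alpha\le\alpha_0$,
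\begin{equation}\label{eq:nu}
1+\frac{2\pi(1/K+\delta)}{(1-\delta)\alpha\omega}\le F\nu,\qquad\text{where }\ \nu=\Big\lfloor\frac{2\pi}{(1+\delta)\alpha\omega}\Big\rfloor .
\end{equation}
Put $\eta=\min\{\delta,\zeta/(2+9/\Gamma)\}$. Choose $L$ with $L\eta\ge2\lambda$ and $L\eta\ge(KM+J+2)(\max r^i-\min r^i)$ for all $i$. None of these choices depends on $\varepsilon$.

Next take $\beta\ge\ln M/((1-\gamma)\eta)$, subject to one more lower bound in Sec.~\ref{sec:behavior}. Let $\mathcal K$ consist of the joint policies for which all preferences lie in $[-\Lambda,\Lambda]$ and $|u|\ge\varrho$, where $\Lambda\ge\lambda$ and $0<\varrho\le\frac12\cos\varphi$. As $\Lambda\to\infty$ and $\varrho\to0$, these sets exhaust policy space up to a null set. If a policy ignores the observations, then $1+u$ is a real multiple of $1+\iu$, so $|u|\ge1/\sqrt2$. We can therefore fix $\Lambda$ and $\varrho$ so that claim (i) holds. The integer $n$ is chosen last.

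\subsection{Beliefs}

Call a reading \emph{bad} if the angular distance between $\tilde\theta$ and $\theta$ exceeds $\eta$. On the compact set $\mathcal K$, the action probabilities and $|u|$ are bounded away from zero. For large $n$, a bad reading thus requires some empirical action frequency to miss its mean by a fixed amount. Hoeffding's inequality \cite{Hoeffding} bounds the probability of a deviation $x$ in $n$ independent trials by $2e^{-2nx^2}$. So the probability $P_{\rm bad}$ of a bad reading is exponentially small in $n$, uniformly on $\mathcal K$. We take $n$ so large that
\begin{equation}\label{eq:bad}
2P_{\rm bad}\le\eta\quad\text{and}\quad 2\lambda nP_{\rm bad}\le\eta\qquad\text{on }\mathcal K .
\end{equation}

\begin{lemma}\label{lem:omen}
For every agent and every joint policy,
\begin{equation}\label{eq:last}
|U(g_J^+)-U(g_J^-)-(1-\gamma)D|\le2\eta .
\end{equation}
Along every trajectory, for all large $t$,
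\begin{equation}\label{eq:first}
|U_t(g_1^+)-U_t(g_1^-)-(1-\gamma^J)D|\le10\eta .
\end{equation}
\end{lemma}

\begin{proof}
In each round $g_j^\pm$ is planted $L^{j+1}n$ times, and at these steps the state has distribution exactly $b^\pm$. It occurs at most $(KM+J+2)L^jn$ further times, in the tails of lessons and of earlier omens. At every occurrence all other agents see the blank, so $\xi^i$ has the same mean $\bar\xi$ at all omens of agent $i$. By the choice of $L$,
\begin{equation}\label{eq:omenreward}
|\bar R(g_j^\pm,a)-r(b^\pm,a)-\bar\xi|\le\eta .
\end{equation}
The next observation is $g_{j+1}^\pm$ after any action. Hence $U(g_J^\pm)=(1-\gamma)\max_a\bar R(g_J^\pm,a)+\gamma\bar V(\varnothing)$. Since $\max_ar(b^+,a)-\max_ar(b^-,a)=D$, this gives \eqref{eq:last}.

For the same reason, $A(g_j^\pm;a,a')$ is always within $2(1-\gamma)\eta$ of the constant $(1-\gamma)[r(b^\pm,a)-r(b^\pm,a')]$. By \eqref{eq:update}, the preference is eventually within $3(1-\gamma)\eta$ of that constant. Then \eqref{eq:entropy} and the lower bound on $\beta$ give
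\[
\sum_aX_t(g_j^\pm,a)\,r(b^\pm,a)\ge\max_ar(b^\pm,a)-4\eta .
\]
Following the tail to its end, we have
\[
U(g_1^\pm)=(1-\gamma)\Big[\max_a\bar R(g_1^\pm,a)+\sum_{j=2}^J\gamma^{j-1}\sum_aX(g_j^\pm,a)\bar R(g_j^\pm,a)\Big]+\gamma^J\bar V(\varnothing).
\]
Each of the $J$ rewards in the bracket is eventually within $5\eta$ of $\max_ar(b^\pm,a)+\bar\xi$. Taking the difference of the two signs yields \eqref{eq:first}.
\end{proof}

We can now check that the clock runs. Recall that an advantage is an average of terms in $[-\lambda,\lambda]$. Ignoring a share $x$ of the expected occurrences of an observation therefore changes it by at most $2\lambda x$.

Let $X_t\in\mathcal K$. The reading stage accounts for less than a share $1/L$ of the occurrences of a dial, and ignoring it costs at most $\eta$. The lessons give the advantage $z+\gamma\,\mathbb E[f_l]\,(U(g_J^+)-U(g_J^-))$. With \eqref{eq:last} we obtain
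\[
\big|A^1_t(d_l;1,2)-z-\Gamma\,\mathbb E[f_l]\big|\le3\eta .
\]
Also $|\mathbb E\,e^{\iu\tilde\theta}-e^{\iu\theta_t}|\le\eta+2P_{\rm bad}\le2\eta$. Inserting these bounds into \eqref{eq:update} and \eqref{eq:u} gives the recursion \eqref{eq:clock} with $|E_t|\le(2+9/\Gamma)\eta\le\zeta$.

Lemma~\ref{lem:clock} now yields $|u_{t+1}|\ge\varrho$. The preferences remain in $[-\Lambda,\Lambda]$ because $\Lambda\ge\lambda$. Thus $\mathcal K$ is invariant, and \eqref{eq:clock} holds at every step. The phase keeps advancing at the rate stated in the lemma, so $X_t$ does not converge.

\subsection{Preferences}

\begin{lemma}\label{lem:cue}
Let $\alpha\le\alpha_0$ and $X_0\in\mathcal K$. For every agent, every cue $(k,a)$ and every $a'\ne a$,
\[
\liminf_{t\to\infty}y_t((k,a);a,a')\ge\sigma/2 .
\]
\end{lemma}

\begin{proof}
Write $y_t$ and $A_t$ for this preference and its advantage. Consider times so late that the conclusions of Lemmas~\ref{lem:clock} and \ref{lem:omen} hold. Say that $k$ is \emph{on duty} if $\theta_t$ is within $\eta$ of $I_k$. At such times we use only $A_t\ge-\lambda$.

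If $k$ is off duty, the work stage uses it only after a bad reading. That stage then accounts for at most a share $nP_{\rm bad}$ of the occurrences of the cue, and by \eqref{eq:bad} ignoring it costs at most $\eta$. All other occurrences are lessons. Hence
\[
A_t\ge-(1-\gamma)c(a)+\gamma\,[U_t(g_1^+)-U_t(g_1^-)]-\eta\ge\kappa-11\eta\ge\kappa-11\delta .
\]

Take any $\nu$ consecutive times. From the first to the last, the phase advances by at most $2\pi-(1+\delta)\alpha\omega$. The $\nu$ phases are therefore pairwise at least $(1-\delta)\alpha\omega$ apart on the circle. The on-duty arc has length at most $2\pi(1/K+\delta)$, so by \eqref{eq:nu} it contains at most $F\nu$ of them. By \eqref{eq:F}, the mean of $A_t$ over these times is at least $3\sigma/4$.

Iterating \eqref{eq:update} gives
\[
y_{t+\nu}-\frac\sigma2=(1-\alpha)^\nu\Big(y_t-\frac\sigma2\Big)+\alpha\sum_{j=0}^{\nu-1}(1-\alpha)^{\nu-1-j}\Big(A_{t+j}-\frac\sigma2\Big).
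\]
Each weight in the sum is within $\alpha\nu\le2\pi/\omega$ of one, and $|A_{t+j}-\sigma/2|\le2\lambda$. So the sum is at least $\nu(\sigma/4-4\pi\lambda/\omega)=0$. Any shortfall of $y_t$ below $\sigma/2$ thus shrinks by at least the factor $(1-\alpha)^\nu$ every $\nu$ steps.
\end{proof}

\subsection{Behavior}\label{sec:behavior}

By Lemma~\ref{lem:cue}, at all late times every cue is disobeyed with probability at most $Me^{-\beta\sigma/4}$. The steps outside the work stage have stationary probability $O(1/n)$. Compare the joint action taken with a draw from $\pi$ at the current state, using the sensor's own draw during the work stage. For $\mu=\mu_{X_t}$, with state marginal $\mu(s)$, this gives
\begin{equation}\label{eq:close}
\sum_{s,\ja}|\mu(s,\ja)-\mu(s)\pi(s,\ja)|\le2NMe^{-\beta\sigma/4}+O(1/n).
\end{equation}
Stationarity also gives $\sum_{s,\ja}\mu(s,\ja)T(s,\ja,s')=\mu(s')$. The distributions that satisfy these balance equations form a compact set, on which the left side of \eqref{eq:close} vanishes only at $\mu_\pi$. So there is $\varepsilon'>0$, depending only on the game, the target and $\varepsilon$, such that a left side of at most $\varepsilon'$ implies $\|\mu-\mu_\pi\|_1\le\varepsilon$.

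Our remaining requirement on $\beta$ is that the first term on the right of \eqref{eq:close} be at most $\varepsilon'/2$. We then take $n$ so large that the same holds for the second. This proves claim (ii) and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\subsection{Threshold}

When condition \eqref{eq:condition} is reversed, no sensor can dislodge agents from a dominant action.

\begin{theorem}\label{thm:trap}
In a game with separable rewards, suppose that $r^i(s,1)\ge r^i(s,a)$ and $(1-\gamma)c^i(a)>\gamma D^i$ for all $i$, all $s$ and all $a\ne1$. Then there are $\delta,\kappa',\beta_0>0$ such that the following holds for every sensor, every $\alpha$ and every $\beta\ge\beta_0$. If $X_0^i(o,a)\le\delta X_0^i(o,1)$ for all $i$, $o$ and $a\ne1$, then $\limsup_tX^i_t(o,a)\le e^{-\beta\kappa'}$ for all $i$, $o$ and $a\neq1$.
\end{theorem}

\begin{proof}
Consider any joint policy that satisfies the stated inequalities, and let $\xi_1=\xi^i(1,\dots,1)$. Below, implied constants depend only on the game. If $b$ is the distribution of $s$ given $o$, then $\bar R(o,a)=r(b,a)+\xi_1+O(\delta)$. Since action 1 is dominant, $r(b,1)\ge m$. Hence
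\[
m+\xi_1-O(\delta)\le\bar V\le U\le m+D+\xi_1+O(\delta).
\]
Dominance also gives $\bar R(o,1)-\bar R(o,a)=r(b,1)-r(b,a)\ge c(a)$. Therefore $A(o;1,a)\ge(1-\gamma)c(a)-\gamma D-O(\delta)$, which is at least some $\kappa'>0$ once $\delta$ is small. If $\beta\kappa'\ge\ln(1/\delta)$, then \eqref{eq:update} preserves the inequalities $y(o;1,a)\ge\beta^{-1}\ln(1/\delta)$. The bound on the advantages thus holds at all times, and $\liminf_t y_t(o;1,a)\ge\kappa'$.
\end{proof}

Consider one agent with two actions, one of which is dominated by a margin $c>0$. The critical discount factor is then exactly
\begin{equation}\label{eq:critical}
\gamma_c=\frac{c}{c+D}.
\end{equation}
Above it, Theorem~\ref{thm:main} applies to every target. Below it, the conclusion of that theorem fails for every target that uses the dominated action, because for small $\varepsilon$ the policies listed in claim (i) include some to which Theorem~\ref{thm:trap} applies. If neither action is strictly dominated and $D>0$, every $\gamma>0$ suffices.

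\subsection{Fixed points}

At a fixed point, preferences equal advantages, so there is no stored preference to spend. This leads to an inequality that resembles the incentive constraint of a repeated game under the worst punishment \cite{Abreu}. Let $\tau^i=\max_a\mathbb E_{\mu_X}R^i(s,a,\ja^{-i})$ be the best immediate reward that one fixed action would earn against the stationary behavior.

\begin{theorem}\label{thm:fixed}
In a game with separable rewards, under every sensor, every fixed point satisfies
\[
\rho^i\ge(1-\gamma)\tau^i+\gamma m^i-\varepsilon_\beta\quad\text{for all }i,\qquad\text{where }\ \varepsilon_\beta=\frac{\ln M}{\beta(1-\gamma)^2}.
\]
\end{theorem}

\begin{proof}
Let $\Delta=\max_o[U(o)-\bar V(o)]$. Since $U\ge\bar V$, we have $0\le G-\bar Q\le\gamma\Delta$. At a fixed point $y=A$, so \eqref{eq:entropy} gives
\[
\bar V(o)\ge\sum_aX(o,a)G(o,a)-\gamma\Delta\ge\max_aG(o,a)-\frac{\ln M}\beta-\gamma\Delta\ge U(o)-\frac{\ln M}\beta-\gamma\Delta .
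\]
Hence $\Delta\le(1-\gamma)\varepsilon_\beta$, and
\[
\bar V(o)\ge U(o)-\Delta\ge(1-\gamma)\max_a\bar R(o,a)+\gamma\min\bar V-(1-\gamma)\varepsilon_\beta .
\]
Because $\max_a\bar R(o,a)\ge m$, taking the minimum over $o$ shows that $\min\bar V\ge m-\varepsilon_\beta$. Substituting this back,
\[
\bar V(o)\ge(1-\gamma)\max_a\bar R(o,a)+\gamma m-\varepsilon_\beta .
\]
Now average over the stationary distribution of $o$. The current and the next observation have the same distribution, so the equation for $\bar V$ shows that its mean is $\rho$, as in Ref.~\cite{SJJ}. The mean of $\max_a\bar R(o,a)$ is at least $\tau$.
\end{proof}

\section{Examples}

We now compare oscillating and convergent learning in three environments. As in Ref.~\cite{BM}, performance at learning step $t$ is the stationary average reward $\rho_t$ of the policy $X_t$.

\subsection{Fragile resource}

\paragraph{Environment description.}
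One agent can \emph{spare} or \emph{grab} a resource that is either \emph{rich} or \emph{barren}. The parameters are $h,p\in(0,1)$. In the rich state, grabbing pays 1 and makes the resource barren. Sparing pays $h$ and makes it barren only with probability $p^2$. A barren resource pays nothing and recovers with probability $p$ under either action.

Always sparing earns $h/(1+p)$. Under any stationary behavior the flow from barren to rich is at most $p$, and so is the reverse flow. Writing $P$ for the probability of the rich state, we get
\begin{equation}\label{eq:flow}
\mu(\text{rich},\text{grab})\le p,\qquad \rho\le hP+p,\qquad\rho\le P .
\end{equation}
The optimal reward thus tends to $h$ as $p\to0$.

\paragraph{Results.}
A short-sighted learner can come close to this optimum, but at high intensity of choice it must both misperceive the resource and fail to converge.

\begin{theorem}\label{thm:resource}
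In the fragile resource, let $0<\gamma<1-h$.
\begin{enumerate}
\item[(a)] Under every sensor, every fixed point has $\rho\le(p+\varepsilon_\beta)/(1-\gamma-h)$.
\item[(b)] If $p<(1-\gamma)^2(1-\gamma-h)$, an agent that observes $s$, or the full pair $(s,w)$, has $\rho_t\le2p$ for all large $t$ along every trajectory.
\item[(c)] If $\gamma\le\frac12$, Theorem~\ref{thm:main} applies to the target of always sparing with $Q=\lfloor(1-h)/\gamma\rfloor+9$. Its trajectories have $\rho_t\ge h/(1+p)-\varepsilon$ for all large $t$.
\item[(d)] Under every sensor with $Q$ observations, for all $\alpha$ and $\beta$, every trajectory satisfies
\[
\limsup_{t_1\to\infty}\frac1{t_1}\sum_{t<t_1}\rho_t\le h\,\frac{Q(\gamma+\alpha)}{(1-\gamma)(1-h)}+3p .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Here $m=0$, $D=1$, $c(\text{spare})=0$ and $\lambda=(1-\gamma)(1-h)+\gamma\le1$. Let $y_t(o)$ and $A_t(o)$ denote the preference and the advantage of sparing over grabbing.

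(a) We have $\tau=P$. Theorem~\ref{thm:fixed} and \eqref{eq:flow} give $(1-\gamma)P-\varepsilon_\beta\le hP+p$. Now use $\rho\le P$.

(b) Under full observation, $\bar Q$ is the true discounted value of a policy. So $0\le U\le V^*$, where $V^*$ is the optimal discounted value of the current resource state. Bellman's equation gives
\[
V^*(\text{barren})=\frac{\gamma p\,V^*(\text{rich})}{1-\gamma+\gamma p}\le\min\Big\{V^*(\text{rich}),\frac p{1-\gamma}\Big\},
\]
and then $V^*(\text{rich})\le\max\{h,\,1-\gamma+V^*(\text{barren})\}\le1-\gamma+p/(1-\gamma)$. At every observation of the rich state,
\[
A_t\le-(1-\gamma)(1-h)+\gamma V^*(\text{rich})\le-(1-\gamma)(1-\gamma-h)+\frac{p}{1-\gamma}<0 .
\]
The agent therefore eventually grabs there with probability above one half, and \eqref{eq:flow} gives $\rho_t\le P_t\le2p$.

(c) Take $J=1$. Then $\kappa=\gamma(1-\gamma)$ and $\lambda/\kappa\le(1-h)/\gamma+2$. So $K=\lfloor(1-h)/\gamma\rfloor+4$ satisfies \eqref{eq:kappa}. Since $M_\pi=1$, we have $Q=K+5$.

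(d) Let $B_t(o)$ be the probability of the rich state given $o$, and call $o$ \emph{active} if $y_t(o)\ge0$. At an inactive observation the agent grabs with probability above one half. By \eqref{eq:flow}, the state is rich and the observation inactive with probability at most $2p$. Hence
\begin{equation}\label{eq:active}
\rho_t\le h\sum_{o\text{ active}}B_t(o)+3p .
\end{equation}
Since $0\le U\le1$, we have $-1\le A_t(o)\le\gamma-(1-\gamma)(1-h)B_t(o)$.

Fix $o$ and put $\psi_t=\max\{y_t(o),-\alpha\}$. If $o$ is active, then $y_{t+1}(o)\ge-\alpha$, so $\psi_{t+1}-\psi_t=\alpha(A_t-y_t)\le\alpha A_t$. If it is inactive, then
\[
\psi_{t+1}\le\max\{-\alpha,(1-\alpha)\psi_t+\alpha\gamma\}\le\psi_t+\alpha(\gamma+\alpha).
\]
In both cases,
\[
\psi_{t+1}-\psi_t\le\alpha\big[\gamma+\alpha-(1-\gamma)(1-h)B_t(o)\mathbf 1\{o\text{ active}\}\big].
\]
As $\psi_t$ is bounded below, the upper time average of $B_t(o)\mathbf 1\{o\text{ active}\}$ is at most $(\gamma+\alpha)/((1-\gamma)(1-h))$. Sum over $o$ and apply \eqref{eq:active}.
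\end{proof}

By (b) and (c), the relative gain over the fully observant learner is unbounded as $p\to0$. By (a), as $\beta\to\infty$ and $p\to0$, no convergent trajectory under any sensor retains a positive fraction of the optimum.

Parts (c) and (d) give the rate at which observations substitute for patience. Let $Q^*$ be the least number of observations with which time-averaged rewards can approach $h$ as $p$ and $\alpha$ tend to zero. For $\gamma<1-h$ and $\gamma\le\frac12$,
\[
\frac{1-h}{\gamma}-1<Q^*\le\frac{1-h}{\gamma}+9 .
\]
For $h=\frac12$ and $\gamma=0.01$, this places $Q^*$ between 50 and 59.

This example also shows that some initial policies must be excluded in Theorem~\ref{thm:main}. The update \eqref{eq:update} maps the compact convex set of preferences bounded by $\lambda$ continuously into itself. By Brouwer's theorem every sensor has a fixed point, and by (a) its reward is low.

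\subsection{Logistic resource}

\paragraph{Environment description.}
In the harvesting task of Ref.~\cite{BM}, the stock takes the values $0,\dots,C-1$. After each harvest it regrows logistically at rate $0.8$, receives Gaussian noise of standard deviation $0.5$, and is rounded to a state. There are three harvest levels. The largest, $H$, is $1.2$ times the maximal regrowth, so $H\le0.24\,C$. The reward equals the harvest, but is cut to one tenth if the current or the next stock is zero. All transitions have positive probability, so the task is ergodic.

\paragraph{Results.}
For every $C\ge6$ and every $\gamma\ge0.11$, Theorem~\ref{thm:main} applies to the average-reward optimal policy. To check this, put all weight on stock zero in \eqref{eq:scales}, which gives $m\le0.1H$ and $c(a)\le0.1H$. A large harvest from the top state leaves a stock of at least $0.76\,C-1\ge3.56$, and regrowth does not lower it. The next stock is then zero with probability below $0.01$. Hence $D\ge0.89H$, and \eqref{eq:condition} holds for all three actions.

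At the value $\gamma=0.9$ used in Ref.~\cite{BM}, the choice $J=3$ gives $\kappa>0.2H$, while $\lambda\le H$. So $K=6$ is enough, and $Q=27$ for every such capacity. The average-reward optimum, which serves as a benchmark in Ref.~\cite{BM}, can thus be approached arbitrarily closely, given a sensor with memory, a small learning rate and a high intensity of choice.

\subsection{Public goods with a rare windfall}

\paragraph{Environment description.}
Each of $N\ge2$ agents may cooperate at a cost $c>0$. This produces a benefit $v>c$ that is shared equally among the others. In each step, independently of the past and of all actions, the environment is in a lucky state with probability $p\in(0,1)$. In that state everyone receives a windfall $D>0$. Defection is strictly dominant in both states, and the windfall changes no payoff difference.

\paragraph{Results.}
The windfall nevertheless sets the threshold for cooperation. The contrast is $D$, cooperation is dominated by the margin $c$, and $m=0$. For $\gamma>c/(c+D)$, Theorem~\ref{thm:main} yields almost full cooperation at all late times. For $\gamma<c/(c+D)$ and large $\beta$, Theorem~\ref{thm:trap} shows that no sensor leads the group out of near-universal defection. The threshold depends on neither $p$ nor $v$.

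Now take a fixed point under any sensor, and let $x$ be the mean frequency of cooperation. Averaged over the agents, $\rho^i$ equals $pD+(v-c)x$ and $\tau^i$ equals $pD+vx$. Theorem~\ref{thm:fixed} gives
\[
(c-\gamma v)\,x\le\gamma pD+\varepsilon_\beta .
\]
Suppose that $c/(c+D)<\gamma<c/v$, that the windfall is rare, and that $\beta$ is large. Then oscillating learners can cooperate almost always, while every fixed point under every sensor has almost no cooperation. For $v=2c$ and $D=9c$, this range is $0.1<\gamma<0.5$.

\section{Discussion}

We have shown that, under condition \eqref{eq:condition}, a designed perception can recover all the reward that slow, nearly greedy learners lose by discounting. The policy table keeps moving, but the behavior it produces stays close to the target. In the fragile resource and in the public goods game, this movement is necessary for the gain.

The scope of the construction is limited in three ways. First, the sensor is tailored to the game and to $\beta$, it watches the agents' actions, and its memory is very large. We do not determine the best gain available from merging adjacent stock levels alone. Second, the proof uses a defining feature of the infinite-batch dynamics, namely that rare and frequent observations are updated at the same rate. We make no claim for learners that update once per visit. Third, with more than two actions, or with agents that have different thresholds, there can be discount factors to which neither Theorem~\ref{thm:main} nor Theorem~\ref{thm:trap} applies.

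\paragraph{Potential applications.}
Representations are naturally compared by the reward at convergence. Theorem~\ref{thm:resource} shows that even a search over all representations can miss almost the entire benefit of partial observability if it discards the runs that do not converge. Our results also bear on safety, since the target in Theorem~\ref{thm:main} need not be a good one. Whoever designs the observations of such a learner can impose any behavior that satisfies \eqref{eq:condition}, without altering a single reward. A low discount factor alone does not guarantee short-sighted behavior.

\paragraph{Future directions.}
It remains to find how much sensor memory and how large a batch are needed to exceed the fixed-point bound by a given amount. Other open problems are the exact threshold for many actions and the extension to rewards that are not separable. It would also be interesting to know whether perceptual systems shaped by selection can find a rotation of cues like the one we have built by hand.

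\end{document}
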